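# A compact sales-based linear program for constrained assortment optimization under the multilevel nested logit model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known small linear programs for assortment optimization under the nested logit model use candidate assortments that change with the revenues. We ask whether one small linear program can serve all revenue vectors. For any fixed number of levels, with disjoint-cardinality constraints, we give a linear program that describes the attainable purchase probabilities within a factor $1+\varepsilon$. Its size is polynomial in the number of products and in $\log(1/\varepsilon)$. An exact description can require exponential size.

## 1. Introduction

In assortment optimization, a seller chooses which products to offer, and a choice model determines what a consumer buys. Often the problem is only one part of a larger model. In network revenue management, for example, the seller randomizes over assortments subject to resource limits, and the standard linear program has one column per assortment [13]. What is needed there is a small description of all attainable vectors of purchase probabilities. Such a description is called a *sales-based linear program*.

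Sales-based linear programs are known for the multinomial logit (MNL) model [10], also with cardinality constraints [17], and for the Markov chain model [9]. We know of none of polynomial size for the nested logit model.

For a *given* revenue vector, the nested logit model is well understood. With two levels, linear programs are available for the unconstrained problem [7], for a cardinality limit in each nest [11], and for a joint limit [8]. Xie [18] calls the limits on individual nests *disjoint-cardinality constraints*. For $m$ nests of $n$ products, he finds $O(mn^2)$ candidate assortments that include an optimal one, and solves the problem in $O(mn^2\log mn)$ time. The unconstrained problem with $d$ levels is solved in [12]. In all these results the candidates depend on the revenues.

In this paper, we ask whether that dependence can be removed. We show that it can, up to an exponentially small error, for every fixed number of levels. In Xie's setting, with limits at most $C$, our program has size $O(mn^2C^2K)$. Here $K$ is $\log(1/\varepsilon)$ times a factor logarithmic in the data. With $d$ levels, $N$ products and at most $n$ products below any nest, the size is $O(NC(nCK)^{d-1})$. By comparison, the usual device of rounding nest weights to a geometric grid costs a power of $1/\varepsilon$.

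With two levels, a nest involves a concave function of a linear function of the offer set. Convex hulls of such functions have been studied through exponentially many polymatroid inequalities [2, 19]. With three or more levels this description no longer applies, because the weight of a nest is itself nonlinear. Our main tool is an operation that turns formulations for the children of a nest into a formulation for the nest, and that can be iterated.

The operation multiplies constraints by variables, as in [14, 15]. Its closest predecessor that we know is the quadratic-size description of the performance polytope of a multiclass queue [4]. Another polymatroid with a description of this size appears in [1]. Polyhedral approximations of size logarithmic in $1/\varepsilon$ go back to [3].

Section 2 states the problem. Section 3 proves the inequalities on which the construction rests. Section 4 gives the linear program, and Section 5 shows that the error cannot be removed.

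## 2. Review of the problem

### 2.1. Problem description

We use the model of [12]. The $N$ products are the leaves of a rooted tree of height $d$. The internal nodes other than the root are the *nests*. Thus $d=1$ is the MNL model and $d=2$ is the model of [18]. Let $N_a$ be the set of products below node $a$, and let $n$ be the largest $|N_a|$ over all nests.

Product $j$ has weight $v_j>0$, the no-purchase option has weight $v_0>0$, and nest $a$ has dissimilarity parameter $\gamma_a\in(0,1]$. Given an assortment $S$, put $W_j(S)=v_j$ for $j\in S$ and $W_j(S)=0$ for the other products. For internal nodes and nests, respectively, put
$$V_a(S)=\sum_{b\text{ child of }a}W_b(S),\qquad W_a(S)=V_a(S)^{\gamma_a}.$$
A consumer moves from the root to its child $b$ with probability $W_b/(v_0+V_{\rm root})$, and from nest $a$ to its child $b$ with probability $W_b/V_a$. She buys the product that she reaches.

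We write $\|x\|$ for the sum of the coordinates of a nonnegative vector. Define vectors in $\mathbb R^{N_a}$ recursively. For a product, $q_j(S)=W_j(S)$. For an internal node, $p_a(S)$ is the concatenation of the vectors $q_b(S)$ of its children. For a nest,
$$q_a(S)=V_a(S)^{\gamma_a-1}p_a(S),\tag{1}$$
with $q_a(S)=0$ if $V_a(S)=0$. Then $\|p_a(S)\|=V_a(S)$ and $\|q_a(S)\|=W_a(S)$. The vector of purchase probabilities is
$$x(S)=\frac{p_{\rm root}(S)}{v_0+V_{\rm root}(S)}.$$

Each nest $a$ whose children are all products may carry a constraint $|S\cap N_a|\le C_a$, where $1\le C_a\le |N_a|$. Let $C$ be the largest limit, with $C=1$ if there are no constraints.

### 2.2. The linear programming formulation

For two levels and revenues $r$, the maximal expected revenue is [11, 18]
$$Z^*(r)=\min\Big\{z:\ v_0z\ge\sum_a y_a,\ \ y_a\ge (r-z\mathbf 1)\cdot q_a(S)\ \text{ for all nests } a \text{ and feasible } S\Big\},$$
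where the inner product is taken over $N_a$. This program is valid for every $r$, but it has exponentially many constraints. The candidate sets of [11, 18] select the constraints that matter for one $r$.

To treat all $r$ together, let
$$X=\operatorname{conv}\{x(S): S\text{ feasible}\}.$$
A *formulation with error $\varepsilon$* is a linear system, in $x$ and auxiliary variables, whose projection $\hat X$ satisfies
$$X\subseteq\hat X\subseteq(1+\varepsilon)X .$$
Its *size* is its number of nonzero coefficients, including right-hand sides.

Maximizing $r\cdot x$ over $\hat X$ gives $Z^*(r)$ within a factor $1+\varepsilon$ for every $r$. The guarantee also holds after adding resource constraints $Ax\le b$ with $b\ge0$, because $x/(1+\varepsilon)$ is then feasible for the original problem.

Throughout, $0<\varepsilon\le1$, and implied constants depend only on $d$. We ignore the cardinality constraints until Section 4.3, and write
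$$Q_a=\operatorname{conv}\{q_a(S):S\subseteq N_a\},\qquad P_a=\operatorname{conv}\{p_a(S):S\subseteq N_a\}=\prod_{b\text{ child of }a}Q_b .$$
These polytopes contain the origin.

## 3. The optimality conditions

### 3.1. The optimality condition for a chain of assortments

A *chain at $a$* is a sequence $\emptyset=T_0\subset T_1\subset\dots\subset T_\ell=N_a$ with $|T_k|=k$. We show that chains generate every nonnegative vector, and that every chain is optimal for suitable revenues.

**Proposition 1 (Chain decomposition).** *Let $f$ be $p_a$ or $q_a$. Every $x\in\mathbb R_+^{N_a}$ can be written as $\sum_{k=1}^{\ell}\lambda_kf(T_k)$ for some chain at $a$ and some $\lambda\ge0$.*

*Proof.* We use induction from the leaves, where the claim is clear. By (1), the claim for $p_a$ implies the claim for $q_a$.

For $p_a$, decompose the block of $x$ belonging to each child $b$ as $\sum_k\lambda^b_kq_b(T^b_k)$. Give the product in $T^b_k\setminus T^b_{k-1}$ the score $\sum_{i\ge k}\lambda^b_i$. Let $S(\tau)$ consist of the products of $N_a$ with score greater than $\tau$. For $k\ge1$, we have $S(\tau)\cap N_b=T_k^b$ on an interval of length $\lambda_k^b$. Therefore $x=\int_0^\infty p_a(S(\tau))\,d\tau$. Ordering the products by decreasing score gives a chain that contains every $S(\tau)$. ∎

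**Proposition 2 (Supporting revenues).** *Let $f$ be $p_a$ or $q_a$, and fix a chain at $a$. There are vectors $0=h_0\le h_1\le\dots\le h_\ell=\mathbf 1$ such that*
$$h_k\cdot f(S)\le\min\{\|f(T_k)\|,\|f(S)\|\}\tag{2}$$
*for all $k$ and all $S\subseteq N_a$, with equality when $S$ belongs to the chain.*

*Proof.* For a product, take $h_0=0$ and $h_1=1$.

Next let $f=p_a$. The chain induces a chain at each child $b$. Let $h_k$ be the concatenation of the children's vectors associated with the sets $T_k\cap N_b$. These vectors increase from $0$ to $\mathbf 1$, and
$$h_k\cdot p_a(S)\le\sum_b\min\{W_b(T_k),W_b(S)\}\le\min\{V_a(T_k),V_a(S)\}.$$
If $S$ belongs to the chain, the first inequality is tight by induction. The second is tight because one of $S$ and $T_k$ contains the other.

Finally let $f=q_a$, and let $h_0,\dots,h_\ell$ be the vectors for $p_a$. Write $\gamma=\gamma_a$ and $u_i=V_a(T_i)$. The function
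$$\psi_k(u)=\min\{u,\ u_k^{\gamma}u^{1-\gamma}\},\qquad \psi_k(0)=0,$$
is continuous, concave and nondecreasing. Let $\sigma_{ki}$ be the slope of its chord over $[u_{i-1},u_i]$, and put $\sigma_{k,\ell+1}=0$. Define
$$h'_k=\sum_{i=1}^{\ell}\sigma_{ki}(h_i-h_{i-1})=\sum_{i=1}^{\ell}(\sigma_{ki}-\sigma_{k,i+1})h_i .$$

The derivative of $\psi_k$ is $1$ for $u<u_k$ and $(1-\gamma)(u_k/u)^\gamma$ for $u>u_k$. It is nondecreasing in $k$, and hence so is $\sigma_{ki}$. Also $\sigma_{0i}=0$ and $\sigma_{\ell i}=1$ for $i\le\ell$. The first expression for $h_k'$ thus gives $0=h'_0\le\dots\le h'_\ell=\mathbf 1$.

In the second expression all coefficients are nonnegative. With $u=V_a(S)$, we obtain
$$h'_k\cdot p_a(S)\le\sum_i(\sigma_{ki}-\sigma_{k,i+1})\min\{u_i,u\}\le\psi_k(u).$$
The last step holds because the sum is the piecewise-linear interpolant of $\psi_k$ at $u_0,\dots,u_\ell$. Both inequalities are tight on the chain. For $u>0$, multiplying by $u^{\gamma-1}$ gives (2) for $q_a$. For $u=0$, both sides of (2) vanish. ∎

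### 3.2. The optimality condition for a symmetric matrix

Suppose that $x=\sum_S\lambda_Sp_a(S)$, and that each $S$ has cost $V_a(S)/(V_a(S)+t)$. The next proposition bounds the cost of a chain decomposition by means of linear constraints. We write $Y_j$ for row $j$ of a matrix $Y$.

**Proposition 3 (Symmetric certificate).** *Let $t>0$ and $\theta\ge1$. Let $y\in\mathbb R_+^{N_a}$, and let $Y$ be a symmetric matrix with $Y_j\in\theta y_jP_a$ for all $j\in N_a$. If $ty+Y\mathbf 1=\sum_k\lambda_kp_a(T_k)$ for a chain at $a$, then*
$$\sum_k\lambda_k\frac{V_a(T_k)}{V_a(T_k)+t}\le\theta\|y\|.\tag{3}$$

*Proof.* Put $x=ty+Y\mathbf 1$, $u_i=V_a(T_i)$ and $\Delta_i=u_i-u_{i-1}$. Take the vectors of Proposition 2 for $p_a$, and let $E$ be the matrix with rows $E_i=h_i-h_{i-1}$. Then $E\ge0$ and $E^{\top}\mathbf 1=\mathbf 1$.

Set $z=Ey$ and $Z=EYE^{\top}$. Then $Z$ is symmetric, $z\ge0$, $\|z\|=\|y\|$, and $Ex=tz+Z\mathbf 1$. By (2), for all $j$ and $k$,
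$$\sum_{i\le k}Z_{ji}=\sum_{g\in N_a}E_{jg}\,(h_k\cdot Y_g)\le\theta z_ju_k=\theta z_j\sum_{i\le k}\Delta_i .\tag{4}$$

The chord of $u/(u+t)$ over $[u_{i-1},u_i]$ has slope
$$\mu_i=\frac{t}{(u_{i-1}+t)(u_i+t)},$$
which is positive and decreasing in $i$. By the equality case of (2), $E_i\cdot p_a(T_k)$ equals $\Delta_i$ for $i\le k$ and $0$ otherwise. Hence the left side of (3) is $\mu\cdot Ex$. Since $Z$ is symmetric,
$$\mu\cdot Ex=\sum_j\Big[t\mu_jz_j+\sum_{i<j}(\mu_i+\mu_j)Z_{ji}+\mu_jZ_{jj}\Big].$$

In bracket $j$, the coefficients of $Z_{j1},\dots,Z_{jj}$ are positive and nonincreasing. By (4) and summation by parts, replacing each $Z_{ji}$ by $\theta z_j\Delta_i$ does not decrease the bracket. As $\theta\ge1$, the bracket is at most
$$\theta z_j\Big[\sum_{i<j}\mu_i\Delta_i+\mu_j(u_j+t)\Big]=\theta z_j\Big[\frac{u_{j-1}}{u_{j-1}+t}+\frac{t}{u_{j-1}+t}\Big]=\theta z_j .$$
Summing over $j$ proves (3). ∎

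A chain decomposition of $x$ does not depend on $t$. Certificates for different values of $t$ can therefore be chosen separately and then added.

## 4. The formulation and analysis

We first build a system for each nest, working upward from the leaves. We then add the no-purchase option, and finally the cardinality constraints.

### 4.1. Generating the constraints for an individual nest

To use Proposition 3, we approximate $u^{-\gamma}$ by a positive combination of functions $1/(u+t)$. Doing this by quadrature is standard; see, for example, [6]. We include a proof because we need a relative error that is uniform in $\gamma$.

**Lemma 1.** *Let $0<\gamma<1$ and $0<\delta\le1$. Let $\mathcal U$ be a union of $L$ intervals of the form $[2^i,2^{i+1}]$, $i\in\mathbb Z$. There are positive numbers $c_s,t_s$, for $s=1,\dots,K$ with $K\le(2L+1)\lceil\log_2(4/\delta)\rceil$, such that*
$$\frac{u^{-\gamma}}{1+\delta}\le\sum_{s=1}^K\frac{c_s}{u+t_s}\le u^{-\gamma}\qquad(u\in\mathcal U).\tag{5}$$

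*Proof.* We have $u^{-\gamma}=\int_0^\infty\frac{d\nu(t)}{u+t}$, where $d\nu=\frac{\sin\pi\gamma}{\pi}t^{-\gamma}dt$. Let $k=\lceil\log_2(4/\delta)\rceil$. The endpoints of the given intervals cut $(0,\infty)$ into at most $2L+1$ pieces $(\alpha,\beta)$.

On each piece, replace $\nu$ by a positive measure $\nu'$ on $k$ interior points that preserves the integrals of certain powers $t^i$.

- If $\alpha=0$, preserve $0\le i<k$, using the Gauss rule for $\nu$.
- If $\beta=\infty$, preserve $-k\le i<0$, using the Gauss rule for $t^{-1}d\nu$ in the variable $1/t$.
- Otherwise, preserve $-k\le i<k$, using the Gauss rule for $t^{-k}d\nu$.

Fix a piece and $u\in\mathcal U$. If $u\ge\beta$ or $\beta=2\alpha$, put $\omega(t)=(\beta-t)/(u+\beta)$. Otherwise $u\le\alpha$, and we put $\omega(t)=(\alpha^{-1}-t^{-1})/(u^{-1}+\alpha^{-1})$. In both cases $0\le\omega\le1/2$ on the piece.

By the geometric sum formula, $(1-\omega^k)/(u+t)$ is a combination of $1,\dots,t^{k-1}$ in the first case, and of $t^{-1},\dots,t^{-k}$ in the second. So it has the same integral $J$ under $\nu$ and $\nu'$. Both integrals of $1/(u+t)$ over the piece therefore lie in $[J,\,J/(1-2^{-k})]$.

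Let $t_s$ and $c_s$ be the atoms and masses of $(1-2^{-k})\nu'$. The sum in (5) then lies between $(1-2^{-k})^2u^{-\gamma}$ and $u^{-\gamma}$. Finally, $(1-\delta/4)^2\ge1/(1+\delta)$. ∎

We apply the lemma with $\mathcal U$ covering the positive values of $V_a$. By induction, $V_a$ is monotone and subadditive. Hence, for nonempty $S\subseteq N_a$,
$$\max_{j\in S}V_a(\{j\})\le V_a(S)\le n\max_{j\in S}V_a(\{j\}).$$
So $L=O(n\log 2n)$ always suffices. If all product weights lie in $[1/\kappa,\kappa]$, then so does every $V_a(\{j\})$ with $j\in N_a$, and $L=O(\log 2n\kappa)$ suffices. With $\delta=\varepsilon/(2d)$, we obtain
$$K=O\big(\min\{\log 2n\kappa,\ n\log2n\}\cdot\log(2/\varepsilon)\big).\tag{6}$$

Suppose that a nonempty bounded set $\hat P$ is the projection of a linear system. For a scalar variable $\eta\ge0$, the condition $w\in\eta\hat P$ is expressed by a fresh copy of that system with its right-hand sides multiplied by $\eta$. When $\eta=0$, boundedness forces $w=0$, as required.

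---

**Algorithm 1.** Generating the system for a non-root node $a$

*Output:* a linear system, whose projection onto $x\in\mathbb R^{N_a}$ is denoted by $\hat Q_a$.

1. If $a$ is a product, return $0\le x\le v_a$.
2. Generate the systems of the children of $a$, and put $\hat P_a=\prod_b\hat Q_b$. If $\gamma_a=1$, return the system for $\hat P_a$.
3. Take $c_s,t_s$ from Lemma 1 with $\gamma=\gamma_a$.
4. For each $s$, introduce a vector $y^s\ge0$ and a symmetric matrix $Y^s$, indexed by $N_a$. Return
$$x=t_sy^s+Y^s\mathbf 1\ \ \text{for all }s,\qquad Y^s_j\in y^s_j\hat P_a\ \ \text{for all }s,j,\qquad\sum_sc_s\|y^s\|\le1.\tag{7}$$

---

In the two-level model, the middle condition of (7) is simply $0\le Y^s_{jk}\le v_ky^s_j$.

**Theorem 1.** *If $a$ has height $H$, then $Q_a\subseteq\hat Q_a\subseteq(1+\delta)^HQ_a$, and the system has size $O(|N_a|(nK)^H)$.*

*Proof.* The claim is clear for products. For a nest, induction gives $P_a\subseteq\hat P_a\subseteq\theta P_a$ with $\theta=(1+\delta)^{H-1}$. This settles the case $\gamma_a=1$, so let $\gamma=\gamma_a<1$.

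The origin satisfies (7). Let $x=q_a(S)$ with $u=V_a(S)>0$, and put
$$y^s=\frac{x}{u+t_s},\qquad Y^s=y^s\,p_a(S)^{\top}.$$
The matrix $Y^s$ is symmetric, because $x$ is a multiple of $p_a(S)$. The first two conditions of (7) hold. By (5), $\sum_sc_s\|y^s\|=u^\gamma\sum_sc_s/(u+t_s)\le1$. Hence $Q_a\subseteq\hat Q_a$.

Conversely, let $x\in\hat Q_a$. Then $x\ge0$, so Proposition 1 gives $x=\sum_k\lambda_kp_a(T_k)$. Put $u_k=V_a(T_k)$. Applying (5), and then Proposition 3 for each $s$ with this same chain, we get
$$\frac1{1+\delta}\sum_k\lambda_ku_k^{1-\gamma}\le\sum_sc_s\sum_k\lambda_k\frac{u_k}{u_k+t_s}\le\theta\sum_sc_s\|y^s\|\le\theta .$$
By (1), $x=\sum_k\lambda_ku_k^{1-\gamma}q_a(T_k)$. Since $0\in Q_a$, it follows that $x\in(1+\delta)\theta Q_a$.

The system consists of at most $K|N_a|$ copies of each child's system and $O(K|N_a|^2)$ further coefficients. The size bound follows by induction. ∎

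### 4.2. Assembling the constraints for the entire system

Let $\hat P_{\rm root}$ be the product of the sets $\hat Q_b$ over the children of the root. The full system is
$$x_0\ge0,\qquad x\in x_0\hat P_{\rm root},\qquad v_0x_0+\|x\|=1.\tag{8}$$
For $d=1$ this is the sales-based description of the MNL model [10].

**Theorem 2.** *Without cardinality constraints, (8) is a formulation with error $\varepsilon$ and size $O(N(nK)^{d-1})$, where $K$ is given by (6). Moreover, every feasible $x$ equals $\sum_k\omega_kx(T_k)$ for some chain at the root and some $\omega\ge0$ with $\sum_k\omega_k\le1+\varepsilon$.*

*Proof.* Each $x(S)$ is feasible, with $x_0=1/(v_0+V_{\rm root}(S))$.

Now let $(x,x_0)$ be feasible. By Theorem 1, $x\in\theta x_0P_{\rm root}$, where $\theta=(1+\delta)^{d-1}\le e^{\varepsilon/2}\le1+\varepsilon$. Write $x=\sum_k\lambda_kp_{\rm root}(T_k)$ by Proposition 1, and put $u_k=V_{\rm root}(T_k)$. Proposition 2 gives
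$$u_1\sum_k\lambda_k=h_1\cdot x\le\theta x_0u_1 .$$
With $\omega_k=\lambda_k(v_0+u_k)$, we have $x=\sum_k\omega_kx(T_k)$ and
$$\sum_k\omega_k=v_0\sum_k\lambda_k+\|x\|\le\theta v_0x_0+\|x\|\le\theta .$$
Since $0\in X$, this implies $x\in(1+\varepsilon)X$. The size bound follows from Theorem 1. ∎

The proof of Proposition 1 computes the chain by sorting once at each node. The seller attains $x/(1+\varepsilon)$ by offering $T_k$ with probability $\omega_k/(1+\varepsilon)$, and offering nothing otherwise.

### 4.3. Adding the disjoint-cardinality constraints

We reduce the constrained model to an unconstrained one, using the classical encoding of subsets by shifted Young diagrams.

Consider a constrained nest $a$. Number its products $1,\dots,\ell$ so that $v_1\le\dots\le v_\ell$. Its *boxes* are the pairs $(c,j)$ with $1\le c\le C_a$ and $1\le j\le\ell-c+1$. They have weights $w_{c,1}=v_1$, and $w_{c,j}=v_j-v_{j-1}$ for $j\ge2$.

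Call a set of boxes *closed* if, together with $(c,j)$, it contains $(c,j-1)$ when $j>1$ and $(c-1,j+1)$ when $c>1$. To a feasible set $S=\{j_1>\dots>j_k\}$ in the nest, assign
$$D(S)=\{(c,j):c\le k,\ j\le j_c\}.$$
The nonempty rows of a closed set are initial segments of strictly decreasing length, starting with row 1. Hence $D$ is a bijection from the feasible sets to the closed sets. The total weight of $D(S)$ is $V_a(S)$. Moreover, $j\in S$ exactly when some row of $D(S)$ ends in column $j$, and at most one row does so.

Form an unconstrained *auxiliary model* by replacing the products of each constrained nest with its boxes of positive weight. Take system (8) for this model, in variables $x'$. Put $x_j=x'_j$ for products outside the constrained nests. In each constrained nest, introduce a variable $\pi_{c,j}\ge0$ for every box, and impose
$$\begin{aligned}
&x'_{c,j}=w_{c,j}\pi_{c,j}\quad(w_{c,j}>0),\\
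&\pi_{c,j}\le\pi_{c,j-1}\quad(j>1),\qquad\pi_{c,j}\le\pi_{c-1,j+1}\quad(c>1),\\
&x_j=v_j\sum_c(\pi_{c,j}-\pi_{c,j+1}).
\end{aligned}\tag{9}$$
In the last line, variables of nonexistent boxes are read as zero.

**Theorem 3.** *With disjoint-cardinality constraints, this system is a formulation with error $\varepsilon$ and size $O(NC(nCK)^{d-1})$, where*
$$K=O\big(\min\{\log 2nC\kappa,\ nC\log 2nC\}\cdot\log(2/\varepsilon)\big).$$
*Here $[1/\kappa,\kappa]$ contains all product weights and all positive box weights. In particular, for fixed $d$, the size is bounded by a polynomial in $N$ and $\log(1/\varepsilon)$, whatever the weights and dissimilarity parameters.*

*Proof.* The auxiliary model has at most $NC$ products, and at most $nC$ below any nest. So the size bound follows from Theorem 2.

In either model, an offered child of a constrained nest $a$ is bought with probability equal to its weight times $\phi_a$. Here $\phi_a$ is the probability of reaching $a$ divided by $V_a$, and $\phi_a=0$ if $V_a=0$. The offers inside the constrained nests affect these factors, and all other purchase probabilities, only through their total weights.

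Given a feasible $S$, offer in the auxiliary model the boxes of positive weight in each $D(S\cap N_a)$. Put $\pi_e=\phi_a$ for $e\in D(S\cap N_a)$, and $\pi_e=0$ for the other boxes. Then (9) holds with $x=x(S)$. Hence $X\subseteq\hat X$.

Conversely, take a feasible solution, and write $x'=\sum_k\omega_kx'(T_k)$ as in Theorem 2. For each $k$ with $\omega_k>0$, we construct a random feasible assortment $S_k$. Outside the constrained nests, it agrees with $T_k$.

Fix a constrained nest $a$, and let $s_k=\sum_{i\ge k}\omega_i\phi_a(T_i)$. By the first line of (9), a box $e$ of positive weight that first appears in $T_k$ has $\pi_e=s_k$. By the second line, every box has $\pi_e\le\pi_{1,1}\le s_1$, and every set $\{e:\pi_e>\tau\}$ is closed.

If $s_k=s_{k+1}$, then $T_k$ contains no box of $a$, and we put $S_k\cap N_a=\emptyset$. Otherwise, choose $\tau$ uniformly from $(s_{k+1},s_k)$, and define $S_k\cap N_a$ by
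$$D(S_k\cap N_a)=\{e:\pi_e>\tau\}.$$
The boxes of positive weight in this set are exactly the boxes of $a$ in $T_k$. Thus $S_k$ and $T_k$ give every nest the same weight, and so they have the same factors $\phi_a$.

The intervals $(s_{k+1},s_k)$ partition $(0,s_1)$ up to endpoints. Hence every box $e$ of $a$ satisfies
$$\sum_k\omega_k\,\phi_a(T_k)\,\mathbb P\big(e\in D(S_k\cap N_a)\big)=\pi_e .$$
The last line of (9) now gives $x=\sum_k\omega_k\,\mathbb E\,x(S_k)$. Therefore $x\in(1+\varepsilon)X$. ∎

## 5. The size of exact formulations

Finally, we show that some error is unavoidable. The argument uses the dimension count of Shoup and Smolensky [16].

**Proposition 4 (Exact formulations).** *Consider one unconstrained nest with $\gamma=1/2$, $v_0=1$ and $v_j=2^{j-1}$ for $j=1,\dots,n$. Every real linear system that projects exactly onto $X$ has size $\Omega(2^n/n^2)$.*

*Proof.* Let the system have $B$ nonzero coefficients. If $T$ is offered, the probability of buying from $S$ is $V(S\cap T)/(V(T)+\sqrt{V(T)})$. For nonempty $S$, this is largest at $T=S$. Hence
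$$\max_{x\in X}\sum_{j\in S}x_j=\frac{\sqrt{V(S)}}{1+\sqrt{V(S)}}.$$
Apply Cramer's rule on a minimal optimal face of the system. It shows that this maximum is a ratio $F/G$ of two multilinear integer polynomials evaluated at the $B$ coefficients. Then $\sqrt{V(S)}=F/(G-F)$ is such a ratio too.

Each of the $M=\Omega(2^n/n)$ primes below $2^n$ equals $V(S)$ for some $S$. The $2^M$ products of subsets of their square roots are linearly independent over $\mathbb Q$ [5]. Multiply these products by the product of all $M$ denominators. They then lie in the rational span of the monomials of degree at most $M$ in each of the $B$ coefficients. Therefore $2^M\le(M+1)^B$, and $B\ge M/n$. ∎

The exponent in Theorem 3 grows with $d$, and we do not know whether this is necessary. We have not tested the formulation computationally. For a single revenue vector with no further constraints, the algorithms of [12, 18] remain preferable.
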